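\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\STAB}{\mathrm{STAB}}

\title{The Capacity Region of Index Coding Problems Whose Interference Graph Is a Circular Interval Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In index coding with symmetric neighboring interference, $K$ messages lie on a ring, and each receiver knows all of them except the one it wants, the $U$ before it and the $D$ after it. We determine the entire capacity region, nonlinear codes included, for every $K$ when $U=D$. More generally, we solve every single unicast problem in which interference is mutual and the interference graph is a circular interval (proper circular-arc) graph. The capacity region is the stable set polytope of this graph, so sums of non-interfering messages are optimal. Such polytopes have facets with unequal coefficients. The main step is an entropy proof of all the clique family inequalities that describe them. With known polyhedral theorems, the result extends to fuzzy circular interval graphs. It also shows that on quasi-line interference graphs such sums achieve at least $6/7$ of every achievable rate vector, and this constant is best possible. For $U<D$ we obtain only inner and outer bounds in general.
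\end{abstract}

\section{Introduction and Background}
\label{sec1}
\IEEEPARstart{A}{single} unicast index coding problem (SUICP) \cite{ISCO} has a finite set $V$ of messages and one receiver for each of them. Receiver $v$ wants $x_v$. It does not know the messages indexed by its \emph{interference} set $I_v\subseteq V\setminus\{v\}$, and it knows all the others. An index code maps messages $x_v\in\{0,1\}^{t_v}$ to a broadcast word of $N$ bits from which every receiver decodes without error. Its rate vector is $r=(t_v/N)_{v\in V}$. The \emph{capacity region} $\cC$ is the closure of the set of these vectors. It is convex, and it does not change if a vanishing error probability is allowed \cite{LE}. The \emph{broadcast rate} $\beta$ is the reciprocal of the largest $R$ with $(R,\ldots,R)\in\cC$. We write $r(T)=\sum_{v\in T}r_v$.

Interference is \emph{mutual} if $u\in I_v$ implies $v\in I_u$. The problem is then given by the undirected \emph{interference graph} $\cH$ in which $I_v$ is the set of neighbors of $v$. This graph is the complement of the side-information graph, and we write $\cC(\cH)$ and $\beta(\cH)$. A set of vertices is \emph{stable} if no two of them are adjacent. The polytope $\STAB(\cH)$ is the convex hull of the indicator vectors of stable sets. The sum of the messages of a stable set serves all their receivers at once, so
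\begin{equation}
\label{inner}
\STAB(\cH)\subseteq\cC(\cH).
\end{equation}
This scheme is fractional clique covering of the side-information graph \cite{ICVLP}. It gives $\beta(\cH)\le\chi_f(\cH)$, the fractional chromatic number. Its wireless counterpart is time division (TDMA).

\subsection{Neighboring interference and circular interval graphs}
The $(K,D,U)$ SUICP with symmetric neighboring interference (SUICP-SNI) has $V=\ZZ_K$, $U\le D$, $U+D<K$ and
\[
I_k=\{k-U,\ldots,k-1\}\cup\{k+1,\ldots,k+D\}.
\]
It comes from topological interference management on a ring \cite{MCJ,TIM}. Interference is mutual when $U=D$, and the interference graph is then the $D$th power $C_K^D$ of the $K$-cycle. We also allow the range of interference to vary along the ring.

\begin{definition}
\label{defcig}
Let $e:\ZZ\to\ZZ$ be nondecreasing, with $e(k+K)=e(k)+K$ and $k\le e(k)<k+K$. Let $Q_k=\{k,\ldots,e(k)\}$, taken modulo $K$. The graph on $\ZZ_K$ in which two distinct vertices are adjacent when they lie in a common $Q_k$ is a \emph{circular interval graph}.
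\end{definition}

These are the proper circular-arc graphs. The choice $e(k)=k+D$ gives $C_K^D$.

\subsection{Review of the known capacity results}
Maleki, Cadambe and Jafar \cite{MCJ} proved that $\beta\ge D+1$ for SUICP-SNI, with equality as $K\to\infty$. Blasiak, Kleinberg and Lubetzky \cite{ICVLP} found $\beta$ for $U=D=1$. Vaddi and Rajan found it for $U=\gcd(K,D+1)-1$ \cite{VaR4}. In \cite{VaR6}, which is our starting point, they gave an upper bound $R_{airm}$ for all parameters and showed that
\begin{equation}
\label{airm}
\beta\le R_{airm}(K,D,U)\le \frac{K}{\lfloor K/(D+1)\rfloor}.
\end{equation}
They left the capacity for general parameters open. Bhavana and Krishnan \cite{BK} determined $\beta$ for circular perfect interference graphs, and noted that the last expression in \eqref{airm} is optimal when $C_K^D$ is such a graph.

These results concern equal rates. Whole capacity regions are known for perfect graphs \cite{YBJK,Yi} and for at most five messages \cite{ABK}, among other cases. For a perfect graph the clique inequalities suffice. Approximation results are known when the side-information graph is a fuzzy circular interval or quasi-line graph \cite{AK,CH}. In this paper it is the complement that has this structure.

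\subsection{Review of stable set polytopes}
A graph is \emph{quasi-line} if the neighbors of each vertex can be covered by two cliques. Line graphs and circular interval graphs are quasi-line. So are \emph{fuzzy circular interval graphs} \cite{CS}. In these the vertices are placed on a circle, possibly several at one point, and there is a family of closed intervals, none containing another and no two with a common endpoint. Adjacent vertices lie in a common interval. Vertices in a common interval are adjacent, except that pairs at its two opposite endpoints need not be.

Eisenbrand, Oriolo, Stauffer and Ventura \cite{EOSV}, building on Chudnovsky and Seymour \cite{CS}, proved that the stable set polytope of a quasi-line graph is described by nonnegativity, clique and \emph{clique family} inequalities. The last are due to Ben Rebea and Oriolo \cite{Oriolo}. Inequalities with $0/1$ coefficients are not enough, even for the graphs $C_K^D$ \cite{PW}.

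\subsection{Contributions}
Linear rank arguments and entropy arguments do not respect integer rounding in general, so an inequality that holds for stable sets may fail for index codes. Example \ref{ex3} is an instance. We show that this never happens on circular interval graphs.
\begin{itemize}
\item We prove that $\cC(\cH)=\STAB(\cH)$ for every circular interval graph $\cH$ (Theorem \ref{thm3}). This gives the capacity region of the $(K,D,D)$ SUICP-SNI for all $K$ and $D$. The proof is self-contained.
\item For the same graphs we obtain the broadcast rate, the optimal scalar code length, and the degrees of freedom region of the associated wireless network (Corollary \ref{cor1}).
\item Using \cite{EOSV,CS,ICVLP}, we extend the equality to fuzzy circular interval graphs. For all quasi-line interference graphs we prove $\frac67\cC(\cH)\subseteq\STAB(\cH)$, and the constant is sharp (Theorem \ref{thm4}).
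\end{itemize}

Section \ref{sec2} shows that a list of inequalities is sufficient for achievability. Section \ref{sec3}, which contains the new argument, shows that every index code obeys this list. Section \ref{sec4} draws the consequences, and Section \ref{sec5} states what remains open.

\section{Index Codes for Circular Interval Graphs: Achievability Results}
\label{sec2}
In this section $\cH$ is a circular interval graph with cliques $Q_k$. The polyhedral description below is essentially that of \cite{EOSV}. We prove it in the form needed later, using difference constraints as in \cite{BOR,EOSV}.

\begin{definition}
\label{defcfi}
Let $F\subseteq\ZZ_K$ have $n$ elements, and let $p$ be an integer such that
\begin{equation}
\label{params}
n=bp+\rho,\quad b\ge1,\quad 1\le\rho<p,\quad \lambda=p-\rho .
\end{equation}
Let $\mu(v)$ be the number of $k\in F$ with $v\in Q_k$. Put $V_{\ge p}=\{v:\mu(v)\ge p\}$ and $V_{p-1}=\{v:\mu(v)=p-1\}$. The \emph{clique family inequality} of $(F,p)$ is
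\begin{equation}
\label{cfi}
\lambda\, r(V_{\ge p})+(\lambda-1)\,r(V_{p-1})\le\lambda b .
\end{equation}
\end{definition}

For a vector $r\ge0$, let $X:\ZZ\to\mathbb{R}$ be given by $X(0)=0$ and $X(k+1)-X(k)=r_k$.

\begin{lemma}
\label{layout}
Let $r\ge0$ and $\theta>0$. If $r(Q_k)\le\theta$ for all $k$ and $r(V)$ is an integer multiple of $\theta$, then $r\in\theta\,\STAB(\cH)$.
\end{lemma}
\begin{proof}
Give vertex $k$ the interval $[X(k),X(k+1))$ modulo $\theta$. This depends only on $k$ modulo $K$. The intervals of the vertices of $Q_k$ are consecutive and have total length at most $\theta$, so they are disjoint. Hence at each time in $[0,\theta)$ the active vertices form a stable set, and vertex $k$ is active for a total time $r_k$.
\end{proof}

\begin{theorem}
\label{thm1}
If $r\ge0$ satisfies $r(Q_k)\le1$ for all $k$ and all the inequalities \eqref{cfi}, then $r\in\STAB(\cH)$.
\end{theorem}
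\begin{proof}
Write $r(V)=b+\theta$ with $b$ an integer and $0\le\theta<1$. The case $b=0$ is trivial and the case $\theta=0$ is Lemma \ref{layout}, so let $b\ge1$ and $\theta>0$. We look for $r'$ with
\begin{equation}
\label{split}
\begin{gathered}
0\le r'\le r,\qquad r'(V)=\theta(b+1),\\
r'(Q_k)\le\theta,\qquad (r-r')(Q_k)\le1-\theta\quad\text{for all }k.
\end{gathered}
\end{equation}
Then $(r-r')(V)=(1-\theta)b$, and Lemma \ref{layout}, applied to $r'$ and to $r-r'$, finishes the proof.

Put $r'_k=u(k+1)-u(k)$, where $u(k+K)=u(k)+\theta(b+1)$, and let $f(k)=e(k)+1$. The inequalities in \eqref{split} say that $u(j)-u(i)\le w$ for each of the following arcs $i\to j$ of weight $w$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Type & Arc & Weight\\
\hline
forward step & $k\to k+1$ & $r_k$\\
backward step & $k+1\to k$ & $0$\\
forward jump & $k\to f(k)$ & $\theta$\\
backward jump & $f(k)\to k$ & $1-\theta-r(Q_k)$\\
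\hline
\end{tabular}
\end{center}
Reduce these arcs modulo $K$, keeping their displacements $j-i$. Call a closed walk \emph{bad} if its total displacement is $pK$ and its weight is less than $p\theta(b+1)$. Apply the negative cycle criterion to the periodic function $u(k)-k\theta(b+1)/K$. It shows that \eqref{split} is solvable unless there is a bad walk. Suppose there is one, and choose it with the fewest jumps.

First, this walk does not have jumps in both directions. Otherwise it contains a jump $i\to f(i)$, then only steps, then a jump $f(i')\to i'$. The steps weigh at least $\max\{0,X(f(i'))-X(f(i))\}$. So the whole segment weighs at least
\[
\max\{1-r(Q_{i'}),\ 1-r(Q_i)+X(i')-X(i)\}.
\]
This is at least $\max\{0,X(i')-X(i)\}$, the weight of going from $i$ to $i'$ directly by steps. That replacement gives a bad walk with fewer jumps.

Second, every bad walk has a forward jump. Indeed, $\kappa=\theta(b+1)/(b+\theta)$ lies between $\theta$ and $1$, so $u=\kappa X$ satisfies the constraints of the other three types.

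The chosen walk therefore consists of steps and forward jumps. Split it into simple cycles; one of them is bad. Let this cycle have displacement $pK$, let $F$ be the set of starting points of its jumps, and let $n=|F|$. The net number of times it passes from $v$ to $v+1$ is $p$. Jumps contribute $\mu(v)$ to this number, and the forward step at $v$ is used at most once. Hence $\mu(v)\ge p-1$ for all $v$, and the forward step is used at every $v\in V_{p-1}$. Put $\lambda=p(b+1)-n$ and $\rho=n-bp=p-\lambda$. Since the cycle is bad,
\begin{equation}
\label{bad}
r(V_{p-1})<p\theta(b+1)-n\theta=\theta\lambda .
\end{equation}
So $\lambda\ge1$. Adding the inequalities $r(Q_k)\le1$ over $k\in F$ gives
\[
n\ge p\,r(V)-r(V_{p-1})>pb+\theta\rho .
\]
Thus $\rho>\theta\rho$, so $\rho\ge1$ and \eqref{params} holds. By \eqref{bad}, the left side of \eqref{cfi} equals $\lambda r(V)-r(V_{p-1})>\lambda b$. This is a contradiction.
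\end{proof}

\section{Clique Family Inequalities for Index Codes: Converse Results}
\label{sec3}
We now prove \eqref{cfi} for arbitrary index codes. We use only the standard polymatroid properties of a code \cite{ICVLP,ABK}, recorded in the next lemma. We write $g(A\mid B)=g(A\cup B)-g(B)$.

\begin{lemma}
\label{poly}
For every index code on a graph $\cH$ with rate vector $r$, there is a function $g$ on the subsets of $V$ such that:
\begin{itemize}
\item[(P1)] $g$ is nondecreasing and submodular, $g(\emptyset)=0$ and $g(V)\le1$;
\item[(P2)] $g(\{v\}\mid T)=r_v$ whenever $T\subseteq I_v$.
\end{itemize}
\end{lemma}
\begin{proof}
Let the messages be independent and uniform, let $Y$ be the broadcast word, and put $g(T)=H(Y\mid x_{V\setminus T})/N$. Then $Ng(T)=H(Y,x_{V\setminus T})-H(x_{V\setminus T})$ is a submodular function minus a modular one. The other parts of (P1) are immediate. For $v\notin T$ we have $Ng(\{v\}\mid T)=I(x_v;Y\mid x_{V\setminus(T\cup\{v\})})$. If $T\subseteq I_v$, the conditioning includes the side-information of receiver $v$, so this equals $t_v$.
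\end{proof}

By submodularity, $g(A\mid B)$ does not increase when $B$ grows, and $g(A\mid B)\le r(A)$. If every vertex of $W\subseteq T$ is adjacent to all other vertices of $T$, then repeated use of (P2) gives
\begin{equation}
\label{peel}
g(T)=g(T\setminus W)+r(W).
\end{equation}
In particular $r(Q)=g(Q)\le1$ for every clique $Q$.

\begin{lemma}
\label{merge}
Let $\psi$ map a set $W$ of vertices of $\cH$ to the vertices of $\cH'$. Suppose that distinct vertices with equal or adjacent images are adjacent in $\cH$. If $r\in\cC(\cH)$, then the vector with entries $r(\psi^{-1}(a))$ lies in $\cC(\cH')$.
\end{lemma}
\begin{proof}
In a code for $\cH$, fix the messages outside $W$ and regard each $\psi^{-1}(a)$ as one message. If $v\in\psi^{-1}(a)$ knows $x_u$ with $u\in W$, then $\psi(u)$ is neither equal nor adjacent to $a$. So receiver $a$ of $\cH'$ knows $x_u$, and it can run the decoder of every such $v$.
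\end{proof}

\subsection{A model graph}
Fix $n,p,b,\rho,\lambda$ as in \eqref{params}. The following graph is the only one we have to analyze.

\begin{definition}
The graph $\cM_{n,p}$ has vertices $L_i$ and $S_i$ for $i\in\ZZ_n$. The long vertex $L_i$ \emph{covers} the points $i,\ldots,i+p-1$ of $\ZZ_n$, and the short vertex $S_i$ covers $i,\ldots,i+p-2$. Two distinct vertices are adjacent if they cover a common point.
\end{definition}

Take $(g,r)$ from a code on $\cM_{n,p}$, and average the pair over the $n$ rotations. This preserves (P1), (P2) and the total rates of the long and of the short vertices. So we assume that $g$ and $r$ are invariant under rotation, and put
\[
s=r_{S_i},\qquad \nu=r_{L_i}+r_{S_i},\qquad \omega=1-p\nu+s .
\]
The vertices covering a given point form a clique of total rate $1-\omega$. Thus $\omega\ge0$ is the capacity left unused at each point. Our goal is
\begin{equation}
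\label{goal}
n(\lambda\nu-s)\le\lambda b .
\end{equation}

\begin{lemma}
\label{bone}
Inequality \eqref{goal} holds if $b=1$.
\end{lemma}
\begin{proof}
Here $n=2p-\lambda$. If $\lambda=1$, the long vertices form a clique, so $n(\nu-s)\le1$. If $\lambda=2$, the long vertices together with $S_0,\ldots,S_{p-2}$ form a clique, so $n(\nu-s/2)\le1$. If $\lambda\ge3$, the graph is complete, so $n\nu\le1$.
\end{proof}

In the next three lemmas $b\ge2$. For integers $y\le z$ define the sets of vertices that start and that end in a window:
\begin{align*}
A[y,z)&=\{L_i,\,S_i: y\le i<z\},\\
E[y,z)&=\{L_{i-p},\,S_{i-p+1}: y\le i<z\}.
\end{align*}
Subscripts are modulo $n$. For $0\le m\le p-2$ put
\[
\omega_m=g\bigl(A[m,m+1)\bigm| A[0,m)\cup E[0,m+1)\bigr).
\]
The next lemma says that, once the vertices ending in a window are given, those starting in it cost at most $\omega$.

\begin{lemma}
\label{gate}
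Let $Q$ be the set of vertices covering the point $-1$. For $1\le m\le p-1$,
\[
\sum_{i<m}\omega_i=g\bigl(A[0,m)\bigm|E[0,m)\bigr)=g\bigl(A[0,m)\bigm|Q\bigr)\le\omega .
\]
\end{lemma}
\begin{proof}
We have $E[0,m)\subseteq Q$. Since $n>2p$, the set $A[0,m)$ is disjoint from $Q$. Let $E[0,m)\subseteq W\subseteq Q$. Each vertex of $W\setminus E[0,m)$ covers all of $-1,0,\ldots,m-1$, so it is adjacent to every other vertex of $W\cup A[0,m)$. Applying \eqref{peel} to $W\cup A[0,m)$ and to $W$ gives
\[
g\bigl(A[0,m)\bigm|W\bigr)=g\bigl(A[0,m)\bigm|E[0,m)\bigr).
\]
The choice $W=Q$ gives the second equality, and the bound follows from $g(Q)=1-\omega$. For $m\le p-2$, the choice $W=E[0,m+1)$ and the chain rule give
\[
g\bigl(A[0,m+1)\bigm|E[0,m+1)\bigr)=g\bigl(A[0,m)\bigm|E[0,m)\bigr)+\omega_m .
\]
The first equality follows by induction.
\end{proof}

We apply Lemma \ref{gate} to windows placed $p$ apart around the ring. Modulo $n$,
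\begin{equation}
\label{wrap}
bp\equiv-\rho,\qquad (b+1)p\equiv\lambda .
\end{equation}
So one turn around the ring widens the windows by $\rho$ to the left or by $\lambda$ to the right. We will need a width of $\lambda$ in the first case and $\rho$ in the second. This is usually not a whole number of turns, and rounding up would lose the inequality. The two lemmas below pay for a fraction of a turn at exactly the proportional cost.

\subsection{The case $\lambda\ge\rho$}
\begin{lemma}
\label{caseone}
Inequality \eqref{goal} holds if $b\ge2$ and $\lambda\ge\rho$.
\end{lemma}
\begin{proof}
For $y\le z$ let
\begin{align*}
T[y,z)={}&A[y-\rho,z)\ \cup\ \bigcup_{j=1}^{b-1}A[y+jp,z+jp)\\
&\cup\ \{S_{z+jp}:0\le j<b\}.
\end{align*}
By rotation invariance, $g(T[y,z))$ depends only on $z-y$; call it $G(z-y)$. For $m\ge1$, the union of $T[0,m)$ and $T[1,m+1)$ contains $T[0,m+1)$, and their intersection contains $T[1,m)$. Hence $2G(m)\ge G(m+1)+G(m-1)$, so $G$ is concave. Also $G(0)\le\rho\nu+bs$.

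Start from $T[\rho,\rho)$, which contains $A[0,\rho)$, and add the sets $A[jp,jp+\rho)$ for $j=1,\ldots,b$ in turn. By \eqref{wrap} the last one is $A[-\rho,0)$, so the result is $T[0,\rho)$. Before the $j$th addition the current set contains
\[
A[(j-1)p,(j-1)p+\rho)\cup\{S_{(j-1)p+\rho}\}\supseteq E[jp,jp+\rho).
\]
By Lemma \ref{gate}, each addition raises $g$ by at most $\omega$. Thus $G(\rho)-G(0)\le b\omega$. Concavity and $\lambda\ge\rho$ now give $G(\lambda)\le G(0)+b\omega\lambda/\rho$.

The set $T[0,\lambda)$ contains $A[-\rho,\lambda)$, and hence every vertex covering the point $\lambda-1$. Therefore
\[
1-\omega\le\rho\nu+bs+b\omega\lambda/\rho .
\]
Multiply by $\rho$ and substitute $\omega=1-p\nu+s$. The right side minus the left side becomes $\lambda b-n\lambda\nu+ns$, which proves \eqref{goal}.
\end{proof}

\subsection{The case $\rho\ge\lambda$}
Here concavity alone is not enough, because the terms $\omega_m$ must be charged only once however many turns are made. We subtract them and bound the remaining increments by sliding a window.

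\begin{lemma}
\label{casetwo}
Inequality \eqref{goal} holds if $b\ge2$ and $\rho\ge\lambda$.
\end{lemma}
\begin{proof}
For $y\le z$ let
\begin{align*}
B[y,z)={}&\{L_y\}\cup A[y+1,y+\lambda)\\
&\cup\bigcup_{j=1}^{b+1}\bigl(A[y+jp,z+jp)\cup E[y+jp,z+jp)\bigr).
\end{align*}
By \eqref{wrap}, the term $j=b+1$ contains $A[y+\lambda,z+\lambda)$. Hence
\begin{equation}
\label{register}
B[y,z)\supseteq\{L_y\}\cup A[y+1,z+\lambda),
\end{equation}
and it follows that $B[y,z)\subseteq B[y-1,z)$. Write $g(B[y,z))=\Gamma(z-y)$, and put
\[
\gamma_m=\Gamma(m+1)-\Gamma(m)-(b+1)\omega_m,\qquad 0\le m\le p-2 .
\]

\emph{Step 1: one turn around the ring.} Let $y\le x<z\le x+\lambda$. Start from $B[y,x)$. For $j=1,\ldots,b+1$ in turn, first add the vertex $S_{z+(j-1)p}$ and then add the set $A[x+jp,z+jp)$. Let $F_j(z)$ be the current set between these two additions:
\[
F_j(z)=B[y,x)\cup\{S_{z+ip}:0\le i<j\}\cup\bigcup_{i=1}^{j-1}A[x+ip,z+ip).
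\]
We claim that
\begin{equation}
\label{known}
F_j(z)\supseteq A[y+jp,x+jp)\cup E[y+jp,z+jp).
\end{equation}
Only $E[x+jp,z+jp)$ needs checking, since the rest lies in $B[y,x)$. This set consists of the $L_{i+(j-1)p}$ with $x\le i<z$ and the $S_{i+(j-1)p}$ with $x<i\le z$. The vertex $S_{z+(j-1)p}$ has just been added. For $j\ge2$ the others were added in round $j-1$. For $j=1$ they lie in $B[y,x)$, by \eqref{register} and $z\le x+\lambda$. This proves \eqref{known}. Everything that is added lies in $B[y,z)$, so by \eqref{known} the process ends with exactly $B[y,z)$.

Let $\varphi(y,x,z)$ be the total increase of $g$ at the $b+1$ additions of a single short vertex. Let
\[
\alpha(y,x,z)=\sum_{j=1}^{b+1}g\bigl(A[x+jp,z+jp)\bigm|F_j(z)\bigr)
\]
be the total increase at the other additions. Set $\varphi=\alpha=0$ when $z=x$. Then
\begin{gather}
\varphi(y,x,z)+\alpha(y,x,z)=\Gamma(z-y)-\Gamma(x-y),\label{sum}\\
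\varphi(y-1,x,z)\le\varphi(y,x,z)\le(b+1)s.\label{mono}
\end{gather}
The first inequality in \eqref{mono} holds because replacing $y$ by $y-1$ enlarges every conditioning set.

\emph{Step 2: moving the right end.} Let $y\le x\le z<x+\lambda$ and $z-y\le p-2$. We show that
\begin{equation}
\label{advance}
\varphi(y,x,z+1)\ge\varphi(y,x,z)+\gamma_{z-y}.
\end{equation}
By the chain rule, the $j$th term of $\alpha(y,x,z+1)$ is the sum of
\[
g\bigl(A[x+jp,z+jp)\bigm|F_j(z+1)\bigr)
\]
and
\[
g\bigl(A[z+jp,z+1+jp)\bigm|F_j(z+1)\cup A[x+jp,z+jp)\bigr).
\]
The first part is zero if $z=x$. If $z>x$, then $F_j(z)\subseteq F_j(z+1)$. Indeed, $S_z\in B[y,x)$ by \eqref{register}, and $S_{z+ip}\in A[x+ip,z+1+ip)$ for $i\ge1$. So the first part is at most the $j$th term of $\alpha(y,x,z)$. In the second part, by \eqref{known}, the conditioning set contains $A[y+jp,z+jp)\cup E[y+jp,z+1+jp)$. So that part is at most $\omega_{z-y}$. Summing over $j$ gives
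\[
\alpha(y,x,z+1)\le\alpha(y,x,z)+(b+1)\omega_{z-y}.
\]
Together with \eqref{sum}, this proves \eqref{advance}.

\emph{Step 3: sliding the window.} Take $y=x=0$ and add \eqref{advance} over $z=0,\ldots,\lambda-1$. By \eqref{mono},
\begin{equation}
\label{first}
\gamma_0+\cdots+\gamma_{\lambda-1}\le(b+1)s .
\end{equation}
Now let $\lambda\le m<\rho$. For $0\le i\le\lambda$ put $y_i=i-1-m$. For $i\ge1$, \eqref{advance} and then \eqref{mono} give
\[
\varphi(y_i,0,i)\ge\varphi(y_i,0,i-1)+\gamma_m\ge\varphi(y_{i-1},0,i-1)+\gamma_m .
\]
Hence $\lambda\gamma_m\le\varphi(y_\lambda,0,\lambda)\le(b+1)s$. With \eqref{first}, this yields $\sum_{m<\rho}\gamma_m\le(b+1)s\rho/\lambda$.

\emph{Step 4: conclusion.} Let $\Omega=\sum_{m<\rho}\omega_m$, so $\Omega\le\omega$ by Lemma \ref{gate}. Since $\Gamma(0)\le\lambda\nu-s$, Step 3 gives
\[
\Gamma(\rho)\le\lambda\nu-s+(b+1)\Omega+(b+1)s\rho/\lambda .
\]
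The set $B[0,\rho)$ contains $\{L_0\}\cup A[1,p)$ by \eqref{register}. It contains $A[-\rho,0)$ from the term $j=b$, and it contains $S_0$, which lies in $E[\lambda,\lambda+\rho)$, from the term $j=b+1$. So it contains $A[\lambda,\lambda+\rho)$ and every vertex covering the point $\lambda-1$. Lemma \ref{gate}, rotated by $\lambda$, gives $\Gamma(\rho)\ge1-\omega+\Omega$. Therefore
\[
1-\omega\le\lambda\nu-s+b\omega+(b+1)s\rho/\lambda .
\]
Multiply by $\lambda$ and substitute $\omega=1-p\nu+s$. Since $n=(b+1)p-\lambda=b\lambda+(b+1)\rho$, the right side minus the left side is again $\lambda b-n\lambda\nu+ns$.
\end{proof}

\begin{theorem}
\label{thm2}
If $\cH$ is a circular interval graph, then every $r\in\cC(\cH)$ satisfies all the inequalities \eqref{cfi}.
\end{theorem}
\begin{proof}
By Lemmas \ref{bone}, \ref{caseone} and \ref{casetwo}, every vector $r'\in\cC(\cM_{n,p})$ satisfies
\begin{equation}
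\label{model}
\lambda\sum_i r'_{L_i}+(\lambda-1)\sum_i r'_{S_i}\le\lambda b .
\end{equation}
Given $(F,p)$, list the integers whose residues lie in $F$ as an increasing sequence $(k_t)_{t\in\ZZ}$, so that $k_{t+n}=k_t+K$. Since $e$ is nondecreasing, the set $\{t:k_t\le v\le e(k_t)\}$ consists of consecutive integers. It has $\mu(v)$ elements. If it is nonempty, let $i(v)$ be its least element modulo $n$, which depends only on $v$ modulo $K$.

Put $\psi(v)=L_{i(v)}$ for $v\in V_{\ge p}$ and $\psi(v)=S_{i(v)}$ for $v\in V_{p-1}$. If $\psi(v)$ covers the point $t$, then $v\in Q_{k_t}$. So distinct vertices with equal or adjacent images lie in a common clique. Lemma \ref{merge} and \eqref{model} now give \eqref{cfi}.
\end{proof}

\section{The Capacity Region and Its Properties}
\label{sec4}
\begin{theorem}
\label{thm3}
If the interference graph $\cH$ is a circular interval graph, then $\cC(\cH)=\STAB(\cH)$. This region consists of the vectors $r\ge0$ that satisfy $r(Q_k)\le1$ for all $k$ and all the inequalities \eqref{cfi}.
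\end{theorem}
\begin{proof}
Every vector of $\cC(\cH)$ satisfies these inequalities, by \eqref{peel} and Theorem \ref{thm2}. Every vector that satisfies them lies in $\STAB(\cH)$, by Theorem \ref{thm1}. Finally, $\STAB(\cH)\subseteq\cC(\cH)$ by \eqref{inner}.
\end{proof}

\begin{remark}
The proof gives an algorithm. To test a vector $r$, check the $K$ clique inequalities. Then, if $r(V)>1$ is not an integer, solve \eqref{split} by one shortest path computation on $K$ vertices and $4K$ arcs. The vector is achievable exactly when these tests succeed, and Lemma \ref{layout} then lists the sums to be sent. These codes work over every field.
\end{remark}

\begin{corollary}
\label{cor1}
Let $\cH$ be a circular interval graph.
\begin{enumerate}
\item The broadcast rate is $\beta(\cH)=\chi_f(\cH)$.
\item Over every finite alphabet with at least two letters, the shortest scalar index code, linear or not, has length equal to the chromatic number $\chi(\cH)$.
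\item In the topological interference management model of \cite{TIM}, the degrees of freedom region of the interference network with graph $\cH$ is $\STAB(\cH)$. It is achieved by TDMA.
\end{enumerate}
\end{corollary}
\begin{proof}
The largest $R$ with $(R,\ldots,R)\in\STAB(\cH)$ is $1/\chi_f(\cH)$, which gives 1). A scalar code has integer length at least $\beta(\cH)$, and a coloring gives one of length $\chi(\cH)$. Niessen and Kind \cite{NK} proved that $\chi=\lceil\chi_f\rceil$ for these graphs, which gives 2). Jafar \cite{TIM} proved that the degrees of freedom region is contained in the index coding capacity region. TDMA achieves $\STAB(\cH)$, which gives 3).
\end{proof}

\begin{corollary}
\label{cor2}
The capacity region $\cC$ of the $(K,D,U)$ SUICP-SNI satisfies
\[
\STAB(C_K^D)\subseteq\cC\subseteq\STAB(C_K^U).
\]
In particular, $\cC=\STAB(C_K^D)$ if $U=D$. If $\lfloor K/(U+1)\rfloor=\lfloor K/(D+1)\rfloor$, then both inequalities in \eqref{airm} are equalities.
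\end{corollary}
\begin{proof}
Removing interference can only enlarge the capacity region, so the inclusions follow from Theorem \ref{thm3}. A stable set of $C_K^U$ has at most $\lfloor K/(U+1)\rfloor$ elements. Hence $\beta\ge K/\lfloor K/(U+1)\rfloor$, and the last claim follows.
\end{proof}

\begin{example}
Let $K=25$ and $U=D=5$, and let $F$ be the set of the ten indices congruent to $0$ or $1$ modulo $5$. Then $\mu(v)=3$ for $v\in F$ and $\mu(v)=2$ otherwise. With $p=3$, inequality \eqref{cfi} reads
\[
2\,r(F)+r(V\setminus F)\le6 .
\]
Take rate $1/4$ on $F$ and $1/12$ elsewhere. This vector satisfies every inequality $r(Q_k)\le1$, and its sum rate $15/4$ is below the sum capacity $4$. But the left side above equals $25/4$, so no code achieves it.
\end{example}

\begin{example}
The graph $\cM_{7,3}$ has $14$ vertices. It is a circular interval graph in the order $S_0,L_0,S_1,L_1,\ldots$. With equal rates, \eqref{model} gives $\beta\ge21/4$. To attain this, use each stable set $\{L_i,S_{i+3},S_{i+5}\}$ twice and each $\{L_i,L_{i+3}\}$ once. These $21$ sums deliver four symbols of every message.

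Unequal coefficients are needed here although the rates are equal. An inequality $r(T)\le a$, where $a$ is the size of a largest stable subset of $T$, gives only $\beta\ge|T|/a$, and this is at most $5$. For $a=1$ we have $|T|\le21/4$. For $a=2$ we have $|T|\le10$, since each vertex lies in at most two of the seven stable triples above. For $a\ge3$ we have $|T|/a\le14/3$.
\end{example}

The next example shows that Theorem \ref{thm3} does not extend to all quasi-line graphs. Let $\cT_m$ be the line graph of the complete graph on $m$ points. Its vertices are the $2$-subsets of $\{1,\ldots,m\}$, and two of them are adjacent if they intersect.

\begin{example}
\label{ex3}
The graph $\cT_7$ has $21$ vertices and its stable sets have at most three, so $\chi_f(\cT_7)\ge7$. The following code uses a set intersection matrix of the kind used in \cite{NL}. Over $\mathbb{F}_3$, let $\Sigma$ be the sum of all messages and put $y_i=\Sigma+\sum_{a\ni i}x_a$. Then $y_1+\cdots+y_7=9\Sigma=0$, so it suffices to send six of these symbols. For $a=\{i,j\}$,
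\[
y_i+y_j=\sum_{a'}\bigl(|a\cap a'|-1\bigr)x_{a'}=x_a-\sum_{a'\cap a=\emptyset}x_{a'} .
\]
Receiver $a$ knows the last sum. Hence $\beta(\cT_7)\le6$.
\end{example}

This is the worst case among quasi-line graphs. To prove it we use three published results.
\begin{itemize}
\item[(F1)] \cite{EOSV} If $\cH$ is a fuzzy circular interval graph, then each facet-defining inequality of $\STAB(\cH)$ is valid for $\STAB(\cH')$, for some circular interval graph $\cH'$ obtained from $\cH$ by deleting edges.
\item[(F2)] \cite{CS}, see also \cite{EOSV}. If $\cH$ is a connected quasi-line graph that is not a fuzzy circular interval graph, then $\STAB(\cH)$ is described by nonnegativity, clique inequalities, and the Edmonds inequalities $r(T)\le k$. Here $T$ is the set of vertices lying in at least two members of a family of $2k+1$ cliques.
\item[(F3)] \cite{ICVLP} The problem whose side-information graph is the Petersen graph has broadcast rate $5$. That is, $\beta(\cT_5)=5$.
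\end{itemize}

\begin{theorem}
\label{thm4}
If $\cH$ is a fuzzy circular interval graph, then $\cC(\cH)=\STAB(\cH)$. If $\cH$ is a quasi-line graph, then $\frac67\,\cC(\cH)\subseteq\STAB(\cH)$, and no larger constant works for all quasi-line graphs.
\end{theorem}
\begin{proof}
For the first claim, take a facet-defining inequality and the graph $\cH'$ given by (F1). Then $\cC(\cH)\subseteq\cC(\cH')=\STAB(\cH')$, so the inequality holds on $\cC(\cH)$.

For the second claim, note that the stable set polytope of a graph is the product of those of its components. So we may assume that $\cH$ is connected, and by the first claim that (F2) applies. Let $r\in\cC(\cH)$. The clique inequalities hold by \eqref{peel}. Consider an Edmonds inequality $r(T)\le k$.
\begin{itemize}
\item If $k=1$, then $T$ is a clique, so $r(T)\le1$.
\item If $k=2$, map each vertex of $T$ to a pair of the five cliques that contain it. Lemma \ref{merge} gives a vector of $\cC(\cT_5)$ with sum $r(T)$. Averaging it over the permutations of the five points gives an achievable vector with all entries $r(T)/10$. By (F3), $r(T)\le2$.
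\item If $k\ge3$, adding the $2k+1$ clique inequalities gives $r(T)\le k+\frac12\le\frac76k$.
\end{itemize}
Hence $\frac67r\in\STAB(\cH)$. Example \ref{ex3} shows that the constant is sharp.
\end{proof}

\section{Discussion}
\label{sec5}
We determined the capacity region of index coding for all circular interval and fuzzy circular interval interference graphs. This includes SUICP-SNI with $U=D$ and arbitrary $K$. For these problems nonlinear codes give no gain, and the optimal rates do not depend on the field. The converse uses only submodularity of entropy.

We have not determined the capacity of SUICP-SNI for general $U<D$. Lemma \ref{gate} needs interference in both directions, so our outer bound sees only the $U$ nearest neighbors on each side. Corollary \ref{cor2} settles the broadcast rate when $\lfloor K/(U+1)\rfloor=\lfloor K/(D+1)\rfloor$, and otherwise leaves a gap. We have also not determined the exact region for line graphs. There the Edmonds inequalities hold for three and for five cliques, but can fail for seven.

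\end{document}
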